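# Generic Priors Do Not Restore Information Aggregation Among Strategic Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a prediction market, strategic traders reveal the value of a *separable* security in every Nash equilibrium. For other securities, aggregation is known to fail at certain knife-edge priors. Ostrovsky (2012) asked whether a generic prior removes this failure, as it does for myopic traders. We show that it does not, in markets run by a scoring rule and for every discount factor. Trade can stop short of the true value when the security is a pure interaction between the traders' signals. Purity depends on the distribution, and the traders themselves change the distribution. With discounting, we construct an open set of priors with equilibria that cancel all main effects exactly and stop at a wrong price, with probability close to one. Without discounting, we prove that no equilibrium aggregates information anywhere in a neighborhood of Ostrovsky's XOR example.

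## 1 INTRODUCTION

Prediction markets are meant to pool information that is spread across traders. Ostrovsky (2012) proved that they do so in every Nash equilibrium, provided that the security is separable. If it is not, some prior makes each signal useless on its own, and nobody needs to trade. Such priors are exceptional: under almost every prior, traders who simply announce their expectations reach the pooled expectation (Geanakoplos and Polemarchakis, 1982).

In his concluding remarks, Ostrovsky leaves open what *strategic* traders do when the security is non-separable and the prior is generic, for instance a small perturbation of the prior in his XOR example. Is there an equilibrium that aggregates information? Is there one that gets stuck with positive probability?

We approach these questions with an idea from explainable machine learning. König, Günther and von Luxburg (2024) split a function of two groups of features into main effects and a *pure interaction*, which neither group can predict alone. They observe that this split depends on the distribution as well as on the function. In a market, the main effects determine what a trader can earn right now. The variance of the pure interaction, the *interaction surplus*, can only be earned after the other trader has revealed something.

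As an illustration, let Alice and Bob see independent bits, each equal to one with probability 0.55. The security pays $+1$ if the bits agree and $-1$ otherwise. Each bit alone explains about 1% of the variance, and the interaction explains the remaining 98%. Myopic traders reach the true value in two rounds. Patient strategic traders fail to aggregate in every equilibrium, because each of them could capture the whole surplus by trading on a fake signal.

**Contributions**

- For every discount factor $\delta<1$, we give a security and an open set of priors with a Nash equilibrium that gets stuck with probability close to one (Section 5).
- For $\delta=1$, we give an explicit open set of priors around the XOR example on which no Nash equilibrium aggregates information. The result covers larger signal sets and all differentiable strictly proper scoring rules. For $\delta<1$, it forces a delay of order $1/(1-\delta)$ (Section 6).
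- We show that some non-separable securities do have aggregating equilibria on an open set of priors, even without discounting (Example 7).

## 2 RELATED WORK

**Aggregation in Dynamic Markets.** Separability goes back to DeMarzo and Skiadas (1998). Ostrovsky (2012) showed that it characterizes aggregation for all priors, and the necessity half uses one specially chosen prior. Galanis and Mikhalishchev (2024) extend this characterization to costly information acquisition. Our negative results hold on open sets of priors.

**Bluffing and Complements.** Dimitrov and Sami (2008) and Chen et al. (2010) study the logarithmic rule with independent signals. They rule out full revelation in finitely many trades, and with discounting they prove convergence under a bound on complementarity. The deviation of misleading an opponent and then correcting the price comes from this work. We use it to rule out convergence even in the limit, and we allow dependent signals. Gao et al. (2013) and Chen and Waggoner (2016) describe rushing and delay in markets with a finite horizon.

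**Pure Interactions.** We take the description of pure interactions and their surplus from König et al. (2024), who build on Hooker (2007) and Lengerich et al. (2020). These papers fix the distribution and remove main effects from the function. Here the function is fixed, and trading changes the distribution.

**Signaling.** Our construction uses two classical devices: steering a posterior by randomizing (Aumann and Maschler, 1995), and sorting types by costly messages (Spence, 1973).

## 3 BACKGROUND

### 3.1 Notation

Alice observes $X$ and Bob observes $Y$. Each signal takes finitely many values, at least two, which we also call *types*. The common prior $P$ has full support, and the security pays $f=f(X,Y)$. Open sets of priors are open in the simplex of all joint distributions.

### 3.2 The Market Scoring Rule

We use the market of Hanson (2003), as modeled by Ostrovsky (2012). Prices lie in a compact interval that contains all values of $f$. Starting from a given price $p_0$, Alice publicly quotes $p_t$ in odd rounds and Bob in even rounds. Both may randomize privately. The mover in round $t$ receives

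$$\delta^{t-1}\big(s(p_t,f)-s(p_{t-1},f)\big),\qquad s(p,z)=G(p)+G'(p)(z-p),$$

where $\delta\in(0,1]$ and $G$ is strictly convex and continuously differentiable. The **quadratic rule** is $G(z)=z^2$.

A trader's payoff is the lower limit of the expected partial sums of these payments. A trader is **passive** when repeating the last price. An equilibrium **aggregates information** if $p_t\to f$ in probability. Throughout, equilibrium means Nash equilibrium, as in Ostrovsky's aggregation theorem.

## 4 TRADING CAN TURN A SECURITY INTO A PURE INTERACTION

A function $h(X,Y)$ is a pure interaction if its best additive approximation in $L^2$ is zero. Equivalently, $E(h\mid X)=E(h\mid Y)=0$ (König et al., 2024, Theorem 5).

**Definition 1 (Balanced Belief).** A distribution $\mu$ is *balanced* with value $v$ if $f-v$ is a nonzero pure interaction under $\mu$. Positive weights $a(x),b(y)$ *balance* $P$ if the distribution proportional to $P(x,y)a(x)b(y)$ is balanced. Their *spread* is the larger of $\max a/\min a$ and $\max b/\min b$.

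A security is non-separable in Ostrovsky's sense exactly when it has a balanced belief. A generic prior is not balanced. However, every price history multiplies the prior by weights of the form $a(x)b(y)$, and the existence of balancing weights is robust (proof in Appendix A.2).

**Proposition 2 (Balancing Survives Perturbation).** *Let both traders have $k$ types. Let $\mu$ be balanced with value $v$ and full support, and suppose that the matrix $\big(\mu(x,y)(f(x,y)-v)\big)$ has rank $k-1$. Then every prior $P$ near $\mu$ has balancing weights, with spread tending to one as $P\to\mu$.*

**Example 3 (XOR).** Let $f(x,y)=(-1)^{x+y}$ on $\{0,1\}^2$. A full-support belief with $\mu_{00}=\mu_{11}$ and $\mu_{01}=\mu_{10}$ is balanced. Hence every full-support prior is balanced by $a(x)=\alpha^x$ and $b(y)=\beta^y$, where

$$\alpha^2=\frac{P_{00}P_{01}}{P_{10}P_{11}},\qquad \beta^2=\frac{P_{00}P_{10}}{P_{01}P_{11}}.\tag{1}$$

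In Section 5, these weights become equilibrium mixing probabilities. In Section 6, they define a pair of deviations.

## 5 STRATEGIC TRADERS CAN STOP AT A PURE INTERACTION

Our first result shows that Ostrovsky's theorem does not extend to non-separable securities under generic priors. The proof is in Appendix A.3.

**Theorem 4 (Getting Stuck on an Open Set of Priors).** *Consider the quadratic rule, and let $\delta,\zeta\in(0,1)$. There are a security with four types per trader and a nonempty open set of priors such that, for every prior in this set:*

1. *Myopic traders reach the price $f$ in two rounds.*
2. *There is a Nash equilibrium in which trading ends after at most four rounds. With probability at least $1-\zeta$, the final price differs from $f$ by at least $1/2$.*

**Construction.** The types are $0,1,2,3$. We choose small parameters $\varepsilon$, $\theta$ and $\eta$, in this order. On the types up to 2, the security is

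| $f(x,y)$ | $y=0$ | $y=1$ | $y=2$ |
|---|---|---|---|
| $x=0$ | 1 | −1 | 3 |
| $x=1$ | −1 | 1 | 5 |
| $x=2$ | 3 | 5 | 9 |

The upper left block is XOR. Type 3 is rare and has large payoffs:

$$f(3,y)=-\theta^{-2}+\sigma_y/\theta\quad(y\le2),\qquad f(x,3)=-\eta^{-2}+\tau_x/\eta\quad(x\le3).$$

Here $\sigma=(-1,1,-1)$ and $\tau=(-\lambda,1,-1,-\lambda)$, with $\lambda=(1-\theta)/(1+\theta)$.

Under the reference prior $P^\circ$, the signals are independent. Alice's types have weights proportional to $\big(1,\,1+\varepsilon,\,\varepsilon,\,2\theta/(1-\theta)\big)$. Bob has type 3 with probability $\eta$, and his other types have weights proportional to $(1,1+\varepsilon,\varepsilon)$. For $P$ near $P^\circ$, define $\alpha$ and $\beta$ by (1). At $P^\circ$, both equal $1/(1+\varepsilon)$.

A trader *reveals* by quoting their conditional expectation of $f$ when that price identifies their type. The opponent then quotes $f$, and trading ends. With four prices $p_L,p_H,q_L,q_H$ chosen in the proof, play is as follows.

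1. **First round.** Alice's types 0 and 3 quote $p_L$, and type 2 quotes $p_H$. Type 1 quotes $p_L$ with probability $\alpha$ and $p_H$ otherwise.
2. **After $p_H$.** Bob reveals.
3. **After $p_L$.** Bob's type 3 reveals. Type 0 quotes $q_L$, and type 2 quotes $q_H$. Type 1 quotes $q_L$ with probability $\beta$ and $q_H$ otherwise.
4. **After $p_L,q_H$.** Alice reveals.
5. **After $p_L,q_L$.** Alice's type 3 reveals. By Example 3, types 0 and 1 have the same expectation $v$. They quote $v$, and trading ends.

After any other price, both traders stay passive.

**Interpretation.** Each trader's randomization cancels the *other* trader's main effect in the XOR block. The rare types make waiting worthwhile, since an opponent who turns out to be rare unlocks a large interaction. This reward pays for quoting prices far from one's own expectation. Such prices sort the types, and they can be tuned to make type 1 exactly indifferent.

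## 6 PATIENT TRADERS CANNOT SHARE THE INTERACTION SURPLUS

We now return to a general scoring rule and prove a statement about every equilibrium. The proof is in Appendix A.4.

**Theorem 5 (No Aggregation Near a Pure Interaction).** *Suppose that the values within each row and each column of $f$ differ pairwise by at least $g>0$. Suppose also that $P$ has balancing weights with spread less than $\sqrt2$. Then there is $c>0$, independent of $\delta$, such that in every Nash equilibrium and for every $T\ge1$,*

$$\max_{x,y}\ \Pr\big(|p_T-f|\ge g/2\ \big|\ X=x,Y=y\big)\ \ge\ c-(1-\delta)(T+1).$$

*In particular, for $\delta=1$ no Nash equilibrium aggregates information.*

By Proposition 2, the condition on $P$ holds throughout a neighborhood of any full-support balanced belief that meets the rank condition. For XOR, Example 3 makes the neighborhood explicit.

**Corollary 6 (Perturbing Ostrovsky's Example).** *Let $f$ be XOR and $\delta=1$. If both ratios in (1) lie in $(1/2,2)$, then no Nash equilibrium aggregates information. This includes every small perturbation of the uniform prior.*

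**Interpretation.** Take the quadratic rule, a balanced prior, and $p_0=v$. The two traders can earn at most $\operatorname{Var}(f)$ in total, and all of it is interaction surplus. If prices converged to $f$, Alice could trade on a fake signal, learn Bob's signal, and correct the price at the end. Bob could do the same. The payoffs of these two deviations add up to at least $2\operatorname{Var}(f)$, so one of them is profitable.

Non-separability alone does not imply this conclusion.

**Example 7 (Dependence Can Restore Aggregation).** Extend XOR by a third type for Bob, with $f(0,2)=f(1,2)=10$. The security is still non-separable. Let $P(Y=2\mid X=0)=1/4$ and $P(Y=2\mid X=1)=1/2$, and split the remaining mass in each row evenly.

Alice's expectations are $2.5$ and $5$, while the two rows of $f$ differ by at most 2. Under the quadratic rule, Lemma 8 below bounds her gain from imitating the other type by $-2.5^2+4\delta^2<0$. Immediate revelation is therefore an equilibrium for all nearby priors and all $\delta\le1$.

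## 7 CONCLUSION

Generic priors do not guarantee aggregation by strategic traders. With discounting, equilibrium play can move the belief exactly onto a pure interaction. Without discounting, being close to a pure interaction already excludes aggregation.

The results have some limits. The equilibria of Theorem 4 are sustained by the threat to stop trading, and we do not claim that they are perfect Bayesian. Their security depends on $\delta$ and $\zeta$. Theorem 5 does not assert that any equilibrium exists, and for XOR with $\delta<1$ it gives only a delay. We do not treat the Kyle-type market that Ostrovsky also studies.

## A THEORY

### A.1 Necessary Lemmata

In this subsection, the rule is quadratic. A *plan* prescribes each type's moves on a finite tree of prices. Once play reaches a leaf or leaves the tree, both traders are prescribed to stay passive.

Consider a mover of type $z$ with conditional expectation $e_z$, facing the price $p$. Quoting $e_z$ and stopping earns the *myopic payoff* $(e_z-p)^2$. The *gain* $\Gamma(z,m)$ of a move $m$ in the tree is the best continuation payoff that starts with $m$, discounted to the current round, minus the myopic payoff. Put $\Gamma^*(z)=\max\{0,\max_m\Gamma(z,m)\}$.

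Since $P$ has full support, these quantities are also defined for types that reach a node only by their own deviation.

**Lemma 8 (Checking a Plan).** *A plan is a Nash equilibrium if, at every node, every type that reaches the node uses only moves that attain $\Gamma^*$, and if at every leaf the types that reach it have expectation equal to the price. For a move $m$ with price $p_m$,*

$$\Gamma(z,m)=-(e_z-p_m)^2+\delta^2E\big[(e_z'-p')^2+\Gamma^{*\prime}(z)\mid z\big],\tag{2}$$

*where primes refer to the mover's next turn. Revealing one's own type has gain zero. Imitating the revealing move of type $w$ has gain at most*

$$-(e_z-e_w)^2+\delta^2E(d^2\mid z),\tag{3}$$

*where $d$ is the difference between the rows (or columns) $z$ and $w$ of $f$. For independent signals, (3) equals*

$$-(1-\delta^2)(Ed)^2+\delta^2\operatorname{Var}(d).\tag{4}$$

*Proof.* Against a passive opponent, each partial sum of a trader's payments is a convex combination of scores minus the current score. The trader learns nothing further, so the myopic payoff is optimal. Hence leaving the tree gains at most zero, and gain zero is always available. Backward induction on the tree gives (2) and the equilibrium condition.

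After type $z$ imitates the revealing move of $w$, the opponent quotes the value of $f$ for $w$ and stays passive. Thus $\Gamma^{*\prime}=0$, and $e_z'-p'$ is a conditional expectation of $d$. Jensen's inequality gives (3), and the gain is zero for $w=z$. Under independence, $e_z-e_w=Ed$, which gives (4). ∎

**Lemma 9 (Sorting Types with Two Prices).** *Suppose that finitely many types, including a type 1, have gains*

$$\Gamma(z,m)=-(e_z-p_m)^2+K_z+R(z,m),\qquad m\in\{L,H\},$$

*where $e_z$, $K_z$ and $R$ depend on a parameter $u$ but not on $p_L,p_H$. Assume that, as $u\to0$:*

- *$uK_z$ is bounded below by a positive constant;*
- *$R$ is bounded;*
- *for $z\ne1$, $|e_z-e_1|$ is bounded and bounded away from zero.*

*For small $u$, set*

$$p_L=e_1-u^{-1/4},\qquad p_H=e_1+\sqrt{u^{-1/2}+R(1,H)-R(1,L)}.$$

*Then all gains are positive and type 1 is indifferent. Types with $e_z<e_1$ strictly prefer $L$, and types with $e_z>e_1$ strictly prefer $H$.*

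*Proof.* Type 1 is indifferent by the choice of $p_H$. Subtracting its indifference equation gives

$$\Gamma(z,H)-\Gamma(z,L)=2(e_z-e_1)(p_H-p_L)+O(1).$$

Since $p_H-p_L\to\infty$, the stated preferences follow. Finally, $\Gamma(z,m)=K_z-O(u^{-1/2})>0$. ∎

### A.2 Proof of Proposition 2

Let $M(P,t)=\big(P(x,y)(f(x,y)-t)\big)$. The matrix $M(\mu,v)$ has rank $k-1$ and zero row and column sums. Its adjugate is therefore $\kappa\mathbf 1\mathbf 1^\top$ with $\kappa\ne0$. By Jacobi's formula,

$$\partial_t\det M(\mu,t)\big|_{t=v}=-\kappa\sum_{x,y}\mu(x,y)=-\kappa.$$

The implicit function theorem gives a continuous root $v(P)$ of $\det M(P,\cdot)$ for $P$ near $\mu$.

Let $a$ and $b$ be the first row and first column of the adjugate of $M(P,v(P))$, divided by $\kappa$. They are left and right null vectors of this matrix, and both tend to $\mathbf 1$ as $P\to\mu$. Thus $P(x,y)a(x)b(y)(f(x,y)-v(P))$ has zero row and column sums, so $a,b$ balance $P$. ∎

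### A.3 Proof of Theorem 4

We check Lemma 8 at $P^\circ$ in Steps 1 to 4 and perturb the prior in Step 5. We name nodes by the labels of the prices that lead to them.

**Step 1: Alice at $LH$ and $LL$.** At $LH$, Bob's type is uniform on $\{1,2\}$, and Alice's types $0,1,3$ have expectations $1,3,-\theta^{-2}$. At $LL$, Bob's type is uniform on $\{0,1\}$, and these expectations are $0,0,-\theta^{-2}$.

For types 0 and 1 at $LH$, the difference $d$ is a nonzero constant, so (4) is negative. For a pair involving type 3 at either node, $|Ed|\ge\theta^{-2}$ and $\operatorname{Var}(d)=O(\theta^{-2})$. So (4) is negative for small $\theta$.

Quoting $v$ at $LL$ leaves Bob passive. Its gain is therefore at most zero for every type, and exactly zero for types 0 and 1.

**Step 2: Bob's types $0,1,2$ at $L$.** Here Alice's types $0,1,3$ have probabilities $\frac{1-\theta}2,\frac{1-\theta}2,\theta$. Thus

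$$e_y=-1/\theta+\sigma_y+4(1-\theta)\mathbf 1[y=2],$$

so $e_0-e_1=-2$ and $e_2-e_1=2-4\theta$.

If Alice has type 3, she quotes $-\theta^{-2}$ after both $q_L$ and $q_H$, and Bob then earns $\theta^{-2}$. Otherwise, her price and the security are bounded independently of $\theta$. By (2),

$$\Gamma(y,m)=-(e_y-q_m)^2+\delta^2/\theta+O(1),$$

and the last term does not depend on $q_L,q_H$. Lemma 9 with $u=\theta$ supplies $q_L$ and $q_H$ with the required preferences.

Nothing so far depends on $\eta$. We now fix $\theta$ and let $\eta\to0$.

**Step 3: Bob's revealing moves.** At $H$, Alice's type is uniform on $\{1,2\}$, and Bob's expectations are $1,3,7,-\eta^{-2}$. For two distinct types at most 2, the difference $d$ is a nonzero constant, so (4) is negative.

The choice of $\lambda$ gives $\tau_X$ mean zero at $L$ as well as at $H$. Bob's type 3 therefore quotes $-\eta^{-2}$ at both nodes. For pairs involving this type, $|Ed|=\eta^{-2}+O(1)$ and $\operatorname{Var}(d)=O(\eta^{-2})$, so (4) is negative for small $\eta$.

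If type 3 instead quotes $q_L$ or $q_H$ at $L$, then by (2) his gain is

$$-\big(\eta^{-2}+O(1)\big)^2+\delta^2\big(\eta^{-2}+O(\eta^{-1})\big)^2<0.$$

**Step 4: Alice's first move.** Let $n_x=E(f(x,Y)\mid Y\le2)$. Then

$$e_x=-1/\eta+\tau_x+(1-\eta)n_x,$$

where $n_1-n_0=2\varepsilon/(1+\varepsilon)$, $n_2-n_1=4$ and $n_3=-\theta^{-2}<n_0$. Hence $e_3<e_0<e_1<e_2$, and the gaps are bounded and bounded away from zero as $\eta\to0$.

If Bob has type 3, Alice earns $\tau_x^2/\eta^2$ in round 3 after either first move. Conditional on $Y\le2$, her later payoffs depend on neither $\eta$ nor $p_L,p_H$. By (2),

$$\Gamma(x,m)=-(e_x-p_m)^2+\delta^2\tau_x^2/\eta+O(1).$$

Lemma 9 with $u=\eta$ supplies $p_L$ and $p_H$.

The four tuned prices are $-1/\theta+O(\theta^{-1/4})$ and $-1/\eta+O(\eta^{-1/4})$. They lie strictly between $\min f$ and $\max f$, so they are admissible.

**Step 5: Nearby priors.** Fix all parameters, and let $P$ be near $P^\circ$. The probabilities in (1) stay in $(0,1)$. All conditional expectations vary continuously with $P$, so the distinct prices at each node stay distinct. By (2), all gains vary continuously as well.

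Keep $p_L$ and $q_L$ fixed. The indifference of Bob's type 1 is an equation

$$(e_1-q_H)^2=F(P),$$

where $F$ is continuous and $F(P^\circ)>0$. It has a continuous solution $q_H(P)>e_1$. Given this solution, the same argument determines $p_H(P)$ from the indifference of Alice's type 1. Changing $p_H$ does not affect Bob's gains.

All strict inequalities from Steps 1 to 4 persist. The remaining conditions of Lemma 8 hold exactly for every such $P$:

- Revealing one's own type has gain zero.
- A trader who has learned $f$ quotes it, which is optimal against a passive opponent. Both traders' expectations then equal the price.
- After $p_L,q_L,v$, the belief is proportional to $P(x,y)\alpha^x\beta^y$ on $\{0,1\}^2$. It is balanced by Example 3, so all remaining types have expectation $v$.
- Quoting $v$ has gain zero for Alice's types 0 and 1, and at most zero for type 3.

The plan is therefore a Nash equilibrium.

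At $P^\circ$, we have $v=0$, and play follows $p_L,q_L,v$ with probability

$$\frac{1}{1+\varepsilon+\theta/(1-\theta)}\cdot\frac{1-\eta}{1+\varepsilon}.$$

For small parameters, this exceeds $1-\zeta$. On this event $f=\pm1$, so the second claim holds near $P^\circ$ by continuity.

Alice's initial expectations are distinct by Step 4. A myopic Alice therefore reveals her type in round 1, and Bob quotes $f$ in round 2. This proves the first claim. ∎

### A.4 Proof of Theorem 5

Let $a,b$ balance $P$, with value $v$ and spread $r<\sqrt2$. Subtracting an affine function from $G$ changes no payment, so we may assume $G(v)=G'(v)=0$. Then

$$G\ge0,\qquad s(v,z)=0,\qquad s(p,z)\le G(z),\qquad s(p,v)\le0.$$

Put $V=E_PG(f)>0$ and $C=\max s-\min s$.

**Step 1: The total payoff.** Let $\ell^A_T(z)$ and $\ell^B_T(z)$ be the traders' discounted earnings through round $T$ if the security pays $z$. We add $s(p_0,z)$ to Alice's earnings, which does not affect her incentives. Both functions are affine in $z$, with coefficients determined by the prices. Their sum is

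$$S_T(z)=\sum_{t=1}^{T-1}(\delta^{t-1}-\delta^t)s(p_t,z)+\delta^{T-1}s(p_T,z),\tag{5}$$

a convex combination of scores. In particular, $S_T(f)\le G(f)$ and $S_T(v)\le0$.

Fix an equilibrium. Let $U(x)$ be the supremum of what Alice's type $x$ can earn against Bob's strategy, over strategies that become passive after some fixed round. Define $W(y)$ likewise for Bob. Quoting $v$ once shows $U\ge0$, and staying passive shows $W\ge0$.

The equilibrium payoffs are at least $E_PU$ and $E_PW$, and by (5) they sum to at most $V$. Hence

$$E_PU+E_PW\le V.\tag{6}$$

**Step 2: Two deviations.** Define the distributions

$$Q(x,y)\propto P(x,y)a(x),\qquad Q'(x,y)\propto P(x,y)b(y).$$

Their densities with respect to $P$ lie in $[1/r,r]$. Under $Q$, the law of $Y$ given $X$ is the same as under $P$, and the law of $X$ given $Y$ is the same as under the balanced belief. The symmetric statement holds for $Q'$. Therefore

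$$E_Q(f\mid Y)=v,\qquad E_{Q'}(f\mid X)=v.\tag{7}$$

Fix $T$. Let $\gamma$ be the maximum on the left side of the theorem, and put $\xi=\gamma+(1-\delta)(T+1)$.

Alice deviates as follows. She draws an independent fake type $X'$ from the $X$-marginal of $Q'$, and plays its equilibrium strategy through round $T$. At her next turn, she finds the type $\hat Y$ for which $f(X',\hat Y)$ is closest to $p_T$. She quotes $f(X,\hat Y)$ and then stays passive.

In every state, $\hat Y=Y$ with probability at least $1-\gamma$. Her last move occurs in round $T+1$ or $T+2$, so it has weight at least $1-(1-\delta)(T+1)$ in (5). Bob's earnings up to that move are $\ell^B_{T+1}(f)$, and Alice's are the total minus his. Averaging over her true type with the marginal of $Q$ gives

$$E_QU\ \ge\ E_QG(f)-C\xi-E_Q\,\ell^B_{T+1}(f).$$

Given $Y$, the coefficients of $\ell^B_{T+1}$ are independent of the true $X$. By (7), we may therefore replace $f$ by $v$ in the last term.

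Let $\tilde E$ denote expectation under the equilibrium strategies when the two signals are drawn independently, from the $X$-marginal of $Q'$ and the $Y$-marginal of $Q$. Then

$$E_QU\ \ge\ E_QG(f)-C\xi-\tilde E\,\ell^B_{T+1}(v).\tag{8}$$

Bob has the symmetric deviation, with a fake type drawn from the $Y$-marginal of $Q$. It leads to the same expectation $\tilde E$:

$$E_{Q'}W\ \ge\ E_{Q'}G(f)-C\xi-\tilde E\,\ell^A_{T+1}(v).\tag{9}$$

**Step 3: Adding up.** The last terms of (8) and (9) sum to $-\tilde E\,S_{T+1}(v)\ge0$. Since $U$, $W$ and $G$ are nonnegative, the density bounds and (6) give

$$rV\ \ge\ E_QU+E_{Q'}W\ \ge\ \frac{2V}{r}-2C\xi.$$

Thus $\xi\ge c:=(2/r-r)V/(2C)$, which is positive because $r<\sqrt2$. This is the claimed inequality.

For $\delta=1$, it gives $\Pr(|p_T-f|\ge g/2)\ge c\min_{x,y}P(x,y)$ for every $T$. Hence $p_T$ does not converge to $f$ in probability. ∎
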